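\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\per}{\operatorname{per}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\phiss}{\varphi^{\mathrm{ss}}}
\newcommand{\phidr}{\varphi^{\mathrm{dr}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}

\title{A Short Proof of Inconsistency for Permanental Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of exchangeable graph distributions describes one growing network only if its terms agree under a projection that removes a vertex. Xiang and McCullagh showed that the Permanental Graph Model fails this requirement for both subselection and delete-and-repair, however its parameters vary with the number of vertices. Their proof for delete-and-repair sums over 302 explicitly listed graphs on five vertices. This note gives a proof without enumeration. With a loop at every vertex, a two-edge path and a two-edge star are equally likely under the model. After projection the star is strictly more likely, because both of its edges can be supplied by the repair, which is impossible for the path. The argument applies to every step from $n+1$ to $n\ge 3$ vertices.
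\end{abstract}

\section{Introduction}

A network model specifies, for each $n$, a distribution $P_n$ on directed graphs with vertex set $[n]=\{1,\dots,n\}$. Exchangeability says that the vertex labels carry no information, and consistency says that removing the last vertex turns $P_{n+1}$ into $P_n$. The second condition depends on how a vertex is removed. Under subselection, its edges are discarded. In an exchangeable and consistent model, all non-loop edges then have a common probability that is independent of $n$, so their expected number is either zero or quadratic in $n$.

Under delete-and-repair, each two-step path through the removed vertex is replaced by an edge; see Crane \cite[Section 1.1]{crane}. This leaves room for sparse examples, such as the permutations generated by the Chinese restaurant process (CRP) \cite[Section 3.1]{pitman}. In search of others, Xiang and McCullagh \cite{xm} extended the CRP weights to all directed graphs by means of the $\alpha$-permanent. Their main result \cite[Proposition 5]{xm} is that the resulting model is never consistent in either sense.

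The proof in \cite{xm} is the only earlier one known to us. For delete-and-repair, it takes two equiprobable graphs on four vertices, lists their $139$ and $163$ preimages of positive probability, and expands the two total weights as polynomials in the parameters. We keep the idea of comparing two equiprobable graphs, but choose them to be upper triangular. Their projected probabilities then agree term by term, except for one term that is zero for the first graph and positive for the second. None of the terms has to be evaluated. For subselection, we use the fact that removing a vertex breaks a cycle. This observation is made in \cite[Section 2.1]{xm} for the CRP, and it applies unchanged to the permanental model.

For completeness, we also give a short derivation of the normalization constant and degree distribution \cite[Theorem 1]{xm}, although the negative result does not depend on them. The proofs are collected in Section \ref{proofs} and rely on no outside results.

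\section{Permanental Graphs}

An $n$-graph is a directed graph on $[n]$, with loops allowed and without multiple edges. We identify it with its adjacency matrix $G\in\{0,1\}^{n\times n}$ and with its set of edges. The edge from $i$ to $j$ is written $ij$, and $\#G$ is the number of edges. A permutation $\sigma\in\Sym_n$ is regarded as the graph with an edge from each $i$ to $\sigma(i)$, and $c(\sigma)$ denotes its number of cycles. The $\alpha$-permanent of an $n$-graph is
\[
\per_\alpha(G)=\sum_{\sigma\in\Sym_n:\ \sigma\subseteq G}\alpha^{c(\sigma)}.
\]
For $\alpha,\beta>0$, the Permanental Graph Model PGM$(\alpha,\beta)$ is the distribution
\begin{equation}\label{pgm}
P_n(G)=\frac{\beta^{\#G}\per_\alpha(G)}{z_n(\alpha,\beta)},\qquad G\in\{0,1\}^{n\times n}.
\end{equation}
Thus $P_n(G)>0$ exactly when $G$ contains a permutation. Relabelling the vertices preserves $\#G$ and conjugates the permutations contained in $G$, so $P_n$ is exchangeable.

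\begin{theorem}[{\cite[Theorem 1]{xm}}]\label{model}
The normalization constant in \eqref{pgm} is
\[
z_n(\alpha,\beta)=\alpha(\alpha+1)\cdots(\alpha+n-1)\,\beta^n(1+\beta)^{n^2-n}.
\]
If $G\sim P_n$, then $\sum_{j}G_{1j}-1\sim\mathrm{Binom}\bigl(n-1,\frac{\beta}{1+\beta}\bigr)$.
\end{theorem}

Our proof reads \eqref{pgm} as an Erd\H{o}s--R\'enyi directed graph with a planted CRP permutation. The correspondence between planting a subgraph and weighting by its number of copies is standard; see, for example, \cite[Section 2]{planted}.

\subsection{Two Projections}

Both of the following maps send an $(n+1)$-graph $G$ to an $n$-graph.

\begin{definition}
Subselection is given by $\phiss_n(G)_{ij}=G_{ij}$ for $i,j\in[n]$.
\end{definition}

\begin{definition}
Delete-and-repair is given by
\begin{equation}\label{dr}
\phidr_n(G)_{ij}=G_{ij}\vee\bigl(G_{i,n+1}\wedge G_{n+1,j}\bigr),\qquad i,j\in[n].
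\end{equation}
\end{definition}

Display (4) of \cite{xm} prints the index of the deleted vertex as $n$. The text and the computations there use $n+1$, as in \eqref{dr}.

A sequence $(P_n)$ is consistent for the projections $\varphi_n$ if, for every $n\ge1$,
\begin{equation}\label{cons}
P_n(H)=P_{n+1}\{G:\varphi_n(G)=H\}\qquad\text{for all $n$-graphs }H.
\end{equation}

\subsection{The Negative Result}

The next statement contains \cite[Proposition 5]{xm}, where the delete-and-repair identity is shown to fail at $n=4$.

\begin{proposition}\label{main}
Let $(\alpha_n,\beta_n)_{n\ge1}$ be any sequence of pairs of positive numbers, and let $P_n$ be the PGM$(\alpha_n,\beta_n)$ on $n$-graphs. Then \eqref{cons} fails for subselection at every $n\ge1$, and for delete-and-repair at every $n\ge3$. In particular, $(P_n)$ is consistent in neither sense.
\end{proposition}

\begin{proof}[Proof sketch]
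Subselection sends a cycle, which has positive probability, to a path, which has none. For delete-and-repair with $n=3$, compare
\[
H_{\mathrm{path}}=\begin{bmatrix}1&1&0\\0&1&1\\0&0&1\end{bmatrix},
\qquad
H_{\mathrm{star}}=\begin{bmatrix}1&1&1\\0&1&0\\0&0&1\end{bmatrix}.
\]
These graphs have the same number of edges and the same permanent. Preimages in which the repair supplies at most one of the two non-loop edges contribute equally to both. The repair can supply both edges of the star. It cannot supply both edges of the path, since it would then create the edge $13$ as well. Section \ref{proofs} gives the details.
\end{proof}

\section{Conclusion}

The edges supplied by a repair form a product set: the in-neighbours of the deleted vertex times its out-neighbours. This distinguishes a star from a path, while the permanental weight does not. The proof of Proposition \ref{main} uses only that $\alpha^{c(\sigma)}$ is positive and invariant under conjugation, so the proposition holds for any permutation weights with these two properties. The proof does require the freedom to add and erase single edges. It therefore does not settle the question, raised in \cite{xm}, of finding further consistent models supported on restricted classes of graphs.

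\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem \ref{model}]
Give each pair $(\sigma,G)$ with $\sigma\subseteq G$ the weight
\[
\alpha^{c(\sigma)}\beta^{\#G}=\alpha^{c(\sigma)}\beta^n\prod_{ij\notin\sigma}\beta^{G_{ij}}.
\]
The total weight is $z_n(\alpha,\beta)$, and after normalization the marginal law of $G$ is $P_n$. Summing over the $n^2-n$ entries outside $\sigma$ gives $\alpha^{c(\sigma)}\beta^n(1+\beta)^{n^2-n}$. Moreover, $\sum_\sigma\alpha^{c(\sigma)}=\prod_{k=1}^n(\alpha+k-1)$, because when a permutation is built by inserting $1,\dots,n$ in turn, $k$ either starts a new cycle or is placed after one of the $k-1$ earlier elements. This proves the formula for $z_n$.

The product form of the weight also shows that, given $\sigma$, the entries outside $\sigma$ are independent Bernoulli variables with mean $\beta/(1+\beta)$. The first row consists of $n-1$ such entries and one edge of $\sigma$.
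\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
\emph{Subselection.} The cycle $1\to2\to\cdots\to n+1\to1$ has positive probability under $P_{n+1}$. Its image under $\phiss_n$ has only $n-1$ edges, so it contains no permutation and has probability zero under $P_n$. Hence \eqref{cons} fails.

\medskip
\emph{Delete-and-repair.} Fix $n\ge3$, and write $v=n+1$, $\beta=\beta_{n+1}$ and $\varphi=\phidr_n$. Let $Q(H)$ be the right side of \eqref{cons}, let $I$ be the set of all loops on $[n]$, and put
\[
H_{\mathrm{path}}=I\cup\{12,23\},\qquad H_{\mathrm{star}}=I\cup\{12,13\}.
\]
An upper triangular graph has no directed cycles other than loops. So each of these two graphs has $n+2$ edges and contains only the identity permutation, and $P_n(H_{\mathrm{path}})=P_n(H_{\mathrm{star}})$. It suffices to show that $Q(H_{\mathrm{path}})<Q(H_{\mathrm{star}})$.

For an $(n+1)$-graph $G$, let
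\[
R(G)=\{ij:\ i,j\in[n],\ i\ne j,\ G_{iv}=G_{vj}=1\}
\]
be the set of non-loop edges supplied by the repair, whether or not they already belong to $G$. For a set $S$ of non-loop edges on $[n]$, define
\begin{equation}\label{r}
r(S)=P_{n+1}\{G:\ \varphi(G)=I\cup S,\ R(G)=S\}.
\end{equation}
We claim that, for any two distinct edges $e,f$ strictly above the diagonal,
\begin{equation}\label{key}
Q(I\cup\{e,f\})=\beta^2r(\emptyset)+\beta\,r(\{e\})+\beta\,r(\{f\})+r(\{e,f\}).
\end{equation}

Put $E=\{e,f\}$, and sort the preimages $G$ of $I\cup E$ into four classes according to the set $S=R(G)\subseteq E$. For any graph $G$ with $R(G)=S$, an edge of $E\setminus S$ lies in $\varphi(G)$ if and only if it lies in $G$. Adding or erasing such an edge changes neither $R(G)$ nor any other entry of $\varphi(G)$. Erasing $E\setminus S$ is therefore a bijection from the class of $S$ onto the event in \eqref{r}.

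No erased edge belongs to a permutation contained in $G$. Otherwise, the cycle of that permutation through the edge, with $v$ skipped if it occurs, would be a cycle of length at least two in the upper triangular graph $\varphi(G)$. The bijection thus preserves the permanent and removes $|E\setminus S|$ edges. By \eqref{pgm}, the class of $S$ has probability $\beta^{|E\setminus S|}r(S)$, which proves \eqref{key}.

Interchanging the labels $1$ and $2$ preserves $P_{n+1}$ and commutes with $\varphi$ and $R$, so $r(\{13\})=r(\{23\})$. Hence the first three terms of \eqref{key} are the same for the star and the path, and
\[
Q(H_{\mathrm{star}})-Q(H_{\mathrm{path}})=r(\{12,13\})-r(\{12,23\}).
\]
If $R(G)$ contains $12$ and $23$, then $G_{1v}=G_{v3}=1$, so it also contains $13$. Thus $r(\{12,23\})=0$. On the other hand, the graph consisting of all $n+1$ loops and the edges $1v$, $v2$, $v3$ contains the identity permutation, and it belongs to the event in \eqref{r} for $S=\{12,13\}$. Thus $r(\{12,13\})>0$, and $Q(H_{\mathrm{star}})>Q(H_{\mathrm{path}})$.
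\end{proof}

\begin{remark}
The two remaining delete-and-repair steps are not needed above, but they are easily decided. At $n=1$, both sides of \eqref{cons} are the point mass on a loop.

At $n=2$, identity \eqref{cons} fails. Draw $(\sigma,G)$ on three vertices as in the proof of Theorem \ref{model}, put $p=\beta_3/(1+\beta_3)$, and let $N$ count the zeros of $\phidr_2(G)$. Zeros can occur only at the two positions outside the permutation $\phidr_2(\sigma)$. These positions share no row or column, so by \eqref{dr} their entries are independent given $\sigma$. For each such position $ij$, the permutation $\sigma$ contains neither of the edges $i3$, $3j$ if $\sigma(3)=3$, and exactly one of them otherwise. Given $\sigma$, therefore, $N\sim\mathrm{Binom}(2,U)$, where $U=(1-p)(1-p^2)$ in the first case and $U=(1-p)^2$ in the second. Since $U$ is not constant,
\[
\mathbb{P}(N=2)=\E[U^2]>(\E U)^2=\bigl(\tfrac12\E N\bigr)^2.
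\]
Under $P_2$ the number of zeros is binomial with two trials, so the two outer quantities would be equal.
\end{remark}

\begin{thebibliography}{9}

\bibitem{planted}
L.~Addario-Berry, O.~Angel, G.~Lugosi, M.~Z.~R\'acz and T.~Schramm.
The statistical threshold for planted matchings and spanning trees.
arXiv:2602.07669, 2026.

\bibitem{crane}
H.~Crane.
Infinitely exchangeable random graphs generated from a Poisson point process on monotone sets and applications to cluster analysis for networks.
arXiv:1110.4088, 2011.

\bibitem{pitman}
J.~Pitman.
\emph{Combinatorial Stochastic Processes}.
Lecture Notes in Mathematics 1875, Springer, 2006.

\bibitem{xm}
D.~Xiang and P.~McCullagh.
Permanental graphs.
arXiv:2009.10902, 2020.

\end{thebibliography}

\end{document}
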